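# Beyond Brockett's obstruction with the standard periodic event trigger: continuous and neural static feedback for multi-input plants at small thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a region of attraction a continuous static controller, such as a neural network, can have under the standard quadratic event trigger checked periodically. The plant is smooth and control-affine, with unconstrained inputs and $m\ge2$ pointwise independent input fields. The threshold is small. The checking period is small relative to the threshold, or arbitrary if there is no drift. Under local asymptotic controllability, a finite network robustly brings any compact subset of the controllable set into any prescribed neighbourhood of the origin and keeps it there. If the plant has an asymptotically controllable homogeneous approximation of degree zero, a continuous feedback gives asymptotic stability with exponential convergence. This covers all bracket-generating driftless plants in the class. For driftless plants with fewer inputs than states, no continuous feedback is asymptotically stabilizing under periodic sampling, or under the same trigger monitored continuously.

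## 1 Introduction

Neural network controllers are increasingly run under event triggers, which transmit the state only when it has changed enough. Ma, Hu, Yang and Wu (2025) study such a loop. It consists of a static network, a zero-order hold, and a quadratic triggering rule checked at a fixed period. They certify ellipsoidal subsets of the region of attraction (RoA) and seek the largest one. In their computations the ellipsoid shrinks as the checking period grows.

Behind this lies a basic question: how large can the RoA of this architecture be? A network is a continuous map, and continuous static feedback is subject to topological obstructions. It cannot asymptotically stabilize a unicycle, and it cannot attract a loop of states surrounding an obstacle. One would expect a triggered implementation to inherit these limits. We show that for multi-input plants it does not, and that the reason is the periodic checking.

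### 1.1 Related Literature

Quadratic-constraint certificates for neural feedback were developed by Yin, Seiler and Arcak (2022). Event-triggered versions are due to de Souza, Tarbouriech and Girard (2023) and Ma et al. (2025). Yang, Zhang, Zhu and Lin (2025) train networks to trigger rarely. The relative-threshold rule goes back to Tabuada (2007), and its periodically checked form is analysed by Heemels, Donkers and Teel (2013). Nonlinear designs usually start from a stabilizing feedback or a smooth control Lyapunov function, as in Proskurnikov and Mazo (2018).

Brockett (1983) showed that many controllable plants have no continuous stabilizer; see Sontag (1999) for this and the global obstructions. The known remedies enlarge the class of controllers in one of three ways:

- explicit dependence on time (Coron, 1992; M'Closkey and Murray, 1997; Zuyev, 2015);
- discontinuous laws with sample and hold (Clarke, Ledyaev, Sontag and Subbotin, 1997; Grüne, 2000; Karafyllis and Krstic, 2010);
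- logic variables (Hespanha and Morse, 1999).

To our knowledge, it has not been shown that a continuous, time-invariant, memoryless controller suffices under the ordinary quadratic trigger.

Our proof borrows several ideas. Lemma 2 is a Euclidean relative of the marker lemma of Krieger (1982). The general-position step in Lemma 4 resembles that of Lindenstrauss (1995). Lemma 5 uses the transformation of Goh (1966), and ranks sets in the spirit of Ancona and Bressan (1999) and Karafyllis and Kravaris (2007).

### 1.2 Technical Contributions

The first two results assume unconstrained inputs, $m\ge2$ independent input fields and a small threshold. With drift, they also assume a checking period that is small relative to the threshold.

- Under local asymptotic controllability, finite networks achieve robust practical stabilization on every compact subset of the controllable set (Theorem 1).
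- Under a homogeneous approximation hypothesis, a continuous static feedback achieves asymptotic stability and exponential convergence on these sets (Theorem 2). This gives a semiglobal, time-invariant counterpart of Coron's theorem on driftless systems.
- For underactuated driftless plants, asymptotic stabilization by continuous feedback is impossible under periodic sampling, and under continuous monitoring with a small threshold (Theorem 3). For finite ReLU networks, the practical stability in Theorem 1 cannot in general be made asymptotic (Theorem 4).

### 1.3 Outline of This Paper

Section 2 states the problem. Section 3 constructs the controller and proves stability. Section 4 proves the impossibility results. Section 5 gives examples, and Section 6 concludes.

### 1.4 Notations

We write $|\cdot|$ for the Euclidean norm and $\|x\|_\Xi^2=x^\top\Xi x$. The open and closed balls of radius $r$ about the origin are $B_r$ and $\bar B_r$. The first basis vector of $\mathbb R^m$ is $e_1$. Open-loop inputs are piecewise constant.

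## 2 Problem Formulation

Let $X\subseteq\mathbb R^n$ be open with $0\in X$. Its complement may represent obstacles. Consider

$$\dot x=f(x)+G(x)u,\qquad G=[g_1\ \cdots\ g_m],\qquad u\in\mathbb R^m, \tag{1}$$

where $f$ and $G$ are smooth and $f(0)=0$.

**Assumption 1.** We have $m\ge2$ and $\operatorname{rank}G(x)=m$ for all $x\in X$.

Fix any matrices $\Xi_1,\Xi_2\succ0$. For $\epsilon_1,\epsilon_2\ge0$, put $\sigma=\sqrt{\epsilon_1+\epsilon_2}$ and

$$\beta(y,x)=\epsilon_1\|y\|_{\Xi_1}^2+\epsilon_2\|x\|_{\Xi_1}^2-\|y-x\|_{\Xi_2}^2 .$$

Given a checking period $\vartheta>0$ and a continuous map $\pi:X\to\mathbb R^m$, the loop is defined by $t_0=0$ and

$$\begin{aligned}u(t)&=\pi(x(t_k)),\qquad t_k\le t<t_{k+1},\\ t_{k+1}&=t_k+\vartheta\min\{j\ge1:\ \beta(x(t_k+j\vartheta),x(t_k))<0\}.\end{aligned} \tag{2}$$

Here $\min\emptyset=\infty$. We call the states $x(t_k)$ *samples*. Rule (2) is the static form of the rule of Ma et al. (2025), applied to a continuous-time plant. Their dynamic form is treated in Remark 1.

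**Definition 1.** The *controllable set* $\mathcal C$ consists of the states that can be steered, within $X$, arbitrarily close to the origin.

Every RoA, under any controller and any trigger, is contained in $\mathcal C$. Near the origin we use one of two hypotheses.

**Assumption 2 (local asymptotic controllability).** For each small $r>0$ there is $r'\in(0,r)$ such that every state in $\bar B_{r'}$ can be steered arbitrarily close to $0$ within $B_r$.

**Assumption 3 (homogeneous approximation).** There are smooth coordinates $z$ centred at $0$ and weights $w_1,\dots,w_n\ge1$ with the following properties. With $D_h=\operatorname{diag}(h^{w_j})$, the fields

$$D_h^{-1}f(D_hz),\qquad hD_h^{-1}G(D_hz)$$

converge in $C^1$ on compact sets, as $h\downarrow0$, to limits $\hat f$ and $\hat G$. Every state of $\dot z=\hat f(z)+\hat G(z)u$ can be steered arbitrarily close to $0$. We write $w=\max_jw_j$.

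Assumption 3 holds whenever $f\equiv0$ and the $g_j$ are bracket generating at $0$. Indeed, in privileged coordinates the rescaled fields converge to the nilpotent approximation, which is bracket generating on $\mathbb R^n$ (Bellaïche, 1996). That system is controllable by the Chow–Rashevskii theorem.

We address two problems.

- Can the RoA exhaust $\mathcal C$ when the trigger is (2) and only $\pi$ is designed?
- Does the answer change if the trigger is removed, or monitored continuously?

## 3 Event-Triggered Neural Control Policy

The construction works as follows. By default the controller moves the state along $g_1$ at the speed that just reaches the threshold in one period. An arbitrarily small change of speed then decides whether the input is held for one period or two. We use this choice to land on small regions where $\pi$ takes a useful value, and to jump over the regions where $\pi$ interpolates between such values. Each useful value undoes the preceding default motion and adds a small step towards the origin.

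After a linear change of coordinates we may take $\Xi_2=I$. Put $\rho(x)=\sigma\|x\|_{\Xi_1}$. Throughout this section,

$$0<\sigma\le\sigma_*,\qquad 0<\vartheta\le\sigma_*\sigma, \tag{3}$$

with $\sigma_*$ sufficiently small. Constants in $O(\cdot)$ do not depend on $\epsilon_1,\epsilon_2,\vartheta$, the state, or the stage index $i$ of Section 3.3. The symbol $o(\cdot)$ refers to $\sigma_*\to0$ and has the same uniformity.

To obtain robustness later, we allow *either* decision at a check where $\beta=0$ and the last sample is nonzero. All statements below hold for every resulting trajectory.

### 3.1 Event-Triggered Scheme as a Switch

Fix compact sets $\Omega\subset\Omega'\subset\Omega''\subset X$, each in the interior of the next, with $0\in\operatorname{int}\Omega$. Let $\Phi_j(x,a)$ be the state reached from $x$ after $j$ periods under $u=a/\vartheta$. Define

$$b(x)=\frac{\rho(x)}{|g_1(x)|}\,e_1,\qquad v(x)=G(x)b(x).$$

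Then $|v|=\rho$, and $v$ has Lipschitz constant $O(\sigma)$ on $\Omega''$.

**Lemma 1.** There is a smooth function $\theta_*=1+o(1)$ on $\Omega''\setminus\{0\}$ with the following property. Suppose $\vartheta\pi(x)=\theta b(x)$ at a sample $x$, with $\theta\in[3/4,2]$. Then the input is held for one period if $\theta>\theta_*(x)$, for two if $\theta<\theta_*(x)$, and for one or two in case of equality. The next sample is at distance between $0.9\rho(x)$ and $2.1\rho(x)$ from $x$.

**Proof.** Since $f(0)=0$, condition (3) gives $\vartheta|f(x)|=o(\rho(x))$. Hence, for $j=1,2$ and $\theta\in[0,2]$,

$$\Phi_j(x,\theta b(x))=x+j\theta v(x)+o(\rho(x)),$$

and therefore

$$\beta(\Phi_j(x,\theta b(x)),x)=\rho(x)^2\big(1-j^2\theta^2+o(1)\big). \tag{4}$$

Both estimates may be differentiated once in $\theta$, because $\partial_a\Phi_j=jG(x)+o(1)$. For $j=1$, the function (4) thus has a unique zero $\theta_*(x)$, and this zero is simple. It is smooth in $x$ by the implicit function theorem. For $j=2$ and $\theta\ge3/4$, the function (4) is strictly negative. The claims follow. ∎

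The two possible successors at the critical speed are the smooth maps

$$T_j(x)=\Phi_j(x,\theta_*(x)b(x))=x+jv(x)+o(\rho(x)),\qquad j=1,2. \tag{5}$$

### 3.2 Placement of the Samples

We first find a sparse set that every default motion passes closely.

**Lemma 2.** There are $N\in\mathbb N$ and $\eta>0$, depending only on $n$, such that every $\eta$-Lipschitz map $v:\mathbb R^n\to\mathbb R^n$ admits a set $Q\subset\{v\ne0\}$ with these properties:

(a) $|q-q'|\ge10\max(|v(q)|,|v(q')|)$ for distinct $q,q'\in Q$;

(b) if $v(x)\neq0$, then $|x+kv(x)-q|\le|v(x)|/8$ for some $q\in Q$ and $k\in\{1,\dots,N\}$.

**Proof.** Let $\kappa=1/24$. Choose $M_0$ so that among any $M_0$ points of $\bar B_{11}$, two are within $\kappa/2$. Put $M=30M_0$.

Say that $q$ *shadows* $p$ if $|p+kv(p)-q|\le\kappa|v(p)|$ for an integer $|k|\le M$. Two distinct points *conflict* if they violate (a) or one shadows the other. Let $Q$ be a maximal conflict-free subset of $\{v\ne0\}$.

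Fix $x$ and rescale so that $|v(x)|=1$. Conflicting points satisfy $|p-q|\le(M+10)\max(|v(p)|,|v(q)|)$. For small $\eta$ this implies $|v(q)|\le2|v(p)|$. So all points used below lie within $O(M)$ of $x$. Replacing $v(\cdot)$ by $v(x)$ in any relation between them costs $O(M^2\eta)$, which we make smaller than $\kappa/4$.

We claim that

$$|x+kv(x)-q|\le2\kappa\quad\text{for some }q\in Q\text{ and some integer }|k|\le2M. \tag{6}$$

Consider $x_j=x+30jv(x)$ for $1\le j\le M_0$. If some $x_j$ lies in $Q$, shadows a point of $Q$, or is shadowed by one, then (6) holds.

Otherwise maximality gives points $q_j\in Q$ with $|q_j-x_j|\le11$. They are distinct, since the $x_j$ are at least $30$ apart. Two of the offsets $q_j-x_j$ are within $\kappa/2$. Then one of the corresponding points of $Q$ shadows the other, a contradiction.

Applying (6) at $x+(2M+1)v(x)$ gives (b) with $N=4M+1$, since $3\kappa=1/8$. ∎

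Extend our field $v$ from $\Omega''$ to $\mathbb R^n$ with Lipschitz constant $O(\sigma)$. Apply Lemma 2 and keep the points of $Q$ that lie in $\Omega'$. For each of them, call the closed ball $P_q$ with centre $q$ and radius $\rho(q)/4$ a *pad*.

The pads are disjoint and locally finite in $\mathbb R^n\setminus\{0\}$. Let $P$ be their union, and let $E=\mathbb R^n\setminus(P\cup\{0\})$, which is open. By (a),

$$x\in P,\quad 0.6\rho(x)\le|y-x|\le9\rho(x)\quad\Longrightarrow\quad y\in E. \tag{7}$$

For $p\in P$, call $a\in\mathbb R^m$ *free at $p$* if $\beta(\Phi_1(p,a),p)<0$ and $\Phi_1(p,a)\in E$. This is an open condition on $(p,a)$. The next lemma is where we use $m\ge2$.

**Lemma 3.** There are $a_0,c_0>0$, depending only on the plant, $\Xi_1$ and $\Omega''$, such that the following hold for all $p\in P$ and $\lambda\ge|p|$.

(a) Every segment of length $c_0\sigma\lambda$ in the ball $|a|\le\min(\lambda,a_0)$ contains a free point.

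(b) Two free points of norm at most $R\le\min(\lambda,a_0)$ are joined by a path of free points of norm at most $R+c_0\sigma\lambda$.

**Proof.** For small $a_0$, the map $\Phi=\Phi_1(p,\cdot)$ on $|a|\le2a_0$ has derivative close to $G(p)$ and bounded second derivative. In particular it is uniformly bi-Lipschitz.

The non-free points of this ball are of three kinds:

- the set $\{a:\beta(\Phi(a),p)\ge0\}$, which contains the preimage of the pad of $p$;
- the preimages of the other pads;
- at most one point $a^\circ$ with $\Phi(a^\circ)=0$.

Call the sets of the first two kinds *obstacles*. They are compact, avoid $a^\circ$, and are locally finite away from $a^\circ$. They are disjoint, because $\beta(y,p)\ge0$ implies $|y-p|\le(1+o(1))\rho(p)$. An obstacle containing $a$ has diameter $O(\sigma(|p|+|a|))$.

The obstacles are also convex. If $P_q$ meets the image of $\Phi$, the Hessian of $|\Phi-q|^2$ is $2D\Phi^\top D\Phi+O(a_0+\sigma)$. This is positive definite for small $a_0$ and $\sigma$. The same formula holds for the Hessian of $-\beta(\Phi,p)$.

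For (a), one of the two outer thirds of the segment avoids $a^\circ$. If it had no free point, it would be covered by finitely many disjoint closed obstacles, and hence by one. For large $c_0$ this contradicts the diameter bound.

For (b), join the two points by a polygonal path in $|a|\le R$ that avoids $a^\circ$. It meets finitely many obstacles. Enlarge these to disjoint closed $\varepsilon$-neighbourhoods that avoid the endpoints, $a^\circ$ and all other obstacles. Each enlargement is a convex body. Its boundary consists of free points and is path connected, since $m\ge2$. Reroute the path along these boundaries. The diameter bound controls the norm of the new path. ∎

We enlarge $c_0$ so that also $2|b(x)|\le c_0\sigma|x|$ on $\Omega''$.

**Lemma 4.** Let a number $d_q>0$ be given for each pad. Then there exist:

- closed sets $\Gamma_q\subset P_q$ containing $\partial P_q$, such that $P_q\setminus\Gamma_q$ is a finite disjoint union of open *cells* of diameter at most $d_q$;
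- numbers $\tau_q>0$, which define the open set $H=\bigcup_q\{x\in P_q:\operatorname{dist}(x,\Gamma_q)>\tau_q\}$;
- a continuous *default law* $a_d(x)=\theta(x)b(x)$ on $\Omega''\setminus\{0\}$, with $\theta(x)\in[3/4,5/4]$.

They have the following property. If $\vartheta\pi=a_d$ on $E\cap\Omega''$, then every sample sequence starting in $E\cap\Omega$ stays in $E$ until it enters $H$. It enters $H$ within $N_1=(n+1)N$ transmissions.

**Proof.** *Step 1: general position.* Let $\Gamma_q^0$ be the set of points of $P_q$ having some coordinate in $s_q+(d_q/\sqrt n)\mathbb Z$. The shifts $s_q$ are independent and uniform on $[0,1]$. Put $\Gamma_q=\Gamma_q^0\cup\partial P_q$.

A *word* is a composition of at most $N_1$ of the maps $T_1,T_2$. Almost surely the following holds.

(∗) There are no $x\in\Omega\setminus\{0\}$, words $S_0,\dots,S_n$ and distinct $q_0,\dots,q_n$ such that $S_i(x)\in\Gamma^0_{q_i}$ for all $i$.

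To see this, fix the words, the pads, and one grid hyperplane for each pad. A violation puts $(s_{q_0},\dots,s_{q_n})$ in the image of a smooth map from an open subset of $\mathbb R^n$ to $\mathbb R^{n+1}$. That image is a null set, and there are countably many such choices. Fix shifts for which (∗) holds.

Now thicken the sets $\Gamma_q^0$ one at a time. For a given $q$, consider the points $S_0(x)\in P_q$ for which $n$ further words send $x$ into the current sets of $n$ other distinct pads. Only finitely many pads are near enough to matter, so these points form a compact set. By (∗), it is disjoint from $\Gamma_q^0$. We may therefore replace $\Gamma_q^0$ by its closed $2\tau_q$-neighbourhood in $P_q$, for some $0<\tau_q\le\rho(q)/100$, and preserve (∗).

A violation involves only $n+1$ pads, so (∗) holds with all the sets thickened. The sets $\Gamma_q$ themselves are left unchanged.

*Step 2: an ideal switch.* Let $H'=\bigcup_q\{x\in P_q:\operatorname{dist}(x,\Gamma_q)\ge2\tau_q\}\subset H$. The sets

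$$C_1=T_1^{-1}(H')\cup T_2^{-1}(P),\qquad C_2=T_1^{-1}(P\setminus H)$$

are closed in $\Omega''\setminus\{0\}$. They are disjoint, since by (5) and (7) the points $T_1(x)$ and $T_2(x)$ cannot both lie in $P$. Choose a continuous $\chi$ with values in $[-1,1]$, equal to $1$ on $C_1$ and to $-1$ on $C_2$.

An *ideal step* goes from $x$ to $T_1(x)$ if $\chi(x)\ge0$, or to $T_2(x)$ if $\chi(x)\le0$. Every ideal step lands in $E\cup H$.

Take an ideal sequence $x_0,\dots,x_{N_1}$ with $x_0=x\in\Omega\setminus\{0\}$. By (5),

$$x_k=x+n_kv(x)+o(\rho(x)),\qquad n_0=0,\quad n_{k+1}-n_k\in\{1,2\}.$$

Apply Lemma 2(b) at the points $x+iNv(x)$ for $i=0,\dots,n$. This gives integers $k_i\in(iN,(i+1)N]$ and points $q_i\in Q$ within $(1/8+o(1))\rho(x)$ of $x+k_iv(x)$. The $q_i$ are distinct, and they lie in $\Omega'$.

Suppose that none of $x_1,\dots,x_{N_1}$ lies in $H$. Then they all lie in $E$, so no $n_k$ equals any $k_i$. For each $i$ there is thus an index $k$ with $n_k=k_i-1$ at which $T_2$ is used. Hence $T_1(x_k)\notin H'$. But $T_1(x_k)$ is within $\rho(q_i)/5$ of $q_i$, so it lies in the thickened set $\Gamma^0_{q_i}$. This holds for every $i$, which contradicts (∗).

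*Step 3: realization.* Put $\theta=\theta_*+\zeta\chi$, where $\zeta$ is continuous and $0<\zeta\le1/8$. By Lemma 1, the hold lengths are those allowed by the ideal switch. The landing points differ from the ideal ones by $O(\zeta\rho)$.

Consider starting points in a shell $2^l\le|x|\le2^{l+1}$. Their first $N_1$ steps stay in the annulus $2^{l-1}\le|x|\le2^{l+2}$. We claim that the lemma holds for these points once $\zeta$ is below some $\zeta_l>0$ on that annulus.

If not, take failing sequences with $\zeta\to0$. Stop each at its first exit from $E$, or at step $N_1$ if there is none. None of their points lies in $H$. A subsequence converges to an ideal sequence, which also avoids the open set $H$. Its last point is therefore in the open set $E$. So the failing sequences eventually end in $E$, and their length is $N_1$. This contradicts Step 2.

The annuli are locally finite, so one continuous positive $\zeta$ meets all the bounds. ∎

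### 3.3 Ranking of the States

**Definition 2.** A *plan* of length $I\in\{2,\infty\}$ consists of the following data.

- Compact neighbourhoods $Z_0\supset Z_1\supset\cdots$ of the origin, ending with $Z_2$ if $I=2$.
- For $i<I$, decreasing open sets $Y_i\supset Z_i$ with charts $\Psi_i$, where $\overline{Y_0}\subset X$ is compact.
- For $i<I$, nonincreasing numbers $\lambda_i\ge\sup_{Y_i}|x|$, which tend to $0$ if $I=\infty$.

We require two properties, with constants independent of $i$.

(P1) In the chart $\Psi_i$, the fields $f$ and $\lambda_iG$ are bounded in $C^1$.

(P2) Each point of $Z_i$ is steered into $Z_{i+1}$ in time at most $T$ by an input of size $O(\lambda_i)$. In the chart, the trajectory keeps a distance at least $\varepsilon_0$ from the complement of $\Psi_i(Y_i)$. Its endpoint has distance at least $\varepsilon_0$ from the complement of $\Psi_i(Z_{i+1})$.

Given a plan, take $\Omega=\overline{Y_0}$. This fixes $c_0$, and $\sigma_*$ is chosen afterwards.

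An *$i$-round with command $a$* is a trajectory of (1) lasting $j+1$ periods, for some $0\le j\le2N_1$, on which $\vartheta u$ takes the successive values

$$a+s_0e_1,\ \ s_1e_1,\ \dots,\ s_je_1,\qquad\text{with all } |s_l|\le c_0\sigma\lambda_i .$$

We treat $j$ and the $s_l$ as chosen by an adversary. They range over a compact set. Hence the property that all rounds stay in one open set and end in another is an open condition on the initial state.

**Lemma 5.** There are an integer $J\ge1$ and compact sets $L_\ell$, indexed by the integers $0\le\ell\le IJ$, with $L_{iJ}=Z_i$ and the following property. For $\ell<IJ$ and $i=\lfloor\ell/J\rfloor$, we have $L_\ell\subset Y_i$. Moreover, each $p\in L_\ell\setminus Z_{i+1}$ has a command $a=O(\sigma\lambda_i)$ whose $i$-rounds from $p$ all stay in $Y_i$ and end in $\operatorname{int}L_{\ell+1}$.

**Proof.** We first give a strategy with memory. Work in the chart $\Psi_i$, divide inputs by $\lambda_i$, and write $G$ for $\lambda_iG$. For a starting point in $Z_i$, let $u^*$ be the input from (P2), extended by zero, and let $x^*$ be its trajectory. Put

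$$\Delta(t)=\int_0^t(u-u^*)\,ds .$$

At the start of each round, use the command $a=-\Delta$.

At the end of a round, $\Delta$ equals $\sum_ls_le_1$ minus the integral of $u^*$ over that round. Hence $a=O(\sigma)$, and $\Delta=O(\sigma)$ at all times. The components $2,\dots,m$ of $a$ and $\Delta$ are $O(\vartheta)$. In particular $u_2,\dots,u_m$ are bounded.

Let $\psi_s$ be the flow of $g_1$, and put $y=\psi_{-\Delta_1}(x)$. This flow preserves $g_1$, so the large input $u_1$ cancels:

$$\dot y=f(y)+G(y)u^*+\sum_{j\ge2}\dot\Delta_j\,g_j(y)+O(\sigma).$$

Thus $\dot y$ is bounded, and integration by parts gives $\int_0^t\dot\Delta_jg_j(y)\,ds=O(\vartheta)$. Gronwall's inequality yields $y-x^*=O(\sigma)$, and so $x-x^*=O(\sigma)$.

These estimates hold while $x$ is within $\varepsilon_0/2$ of $x^*$. For small $\sigma$ they therefore hold until the first round ending after $u^*$ has finished. So the strategy stays in $Y_i$ and reaches $\operatorname{int}Z_{i+1}$ within $J=\lceil T/\vartheta\rceil+1$ rounds.

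We now remove the memory. Restrict commands to the bound $O(\sigma\lambda_i)$ just obtained. Put $W_0=\operatorname{int}Z_{i+1}$. Let $W_{j+1}$ consist of $W_j$ and all states having a command whose rounds stay in $Y_i$ and end in $W_j$. These sets are open. Induction on the number of remaining rounds shows that $Z_i\subset W_J$.

Start from $L_{iJ}=Z_i$, and suppose that $L_\ell\subset W_j$ is compact with $j\ge1$. Cover the compact set $L_\ell\setminus W_0$ by finitely many compact neighbourhoods, each with one command leading into $W_{j-1}$ within $Y_i$. The possible endpoints form a compact subset of $W_{j-1}$. If $j>1$, let $L_{\ell+1}$ be a compact neighbourhood of this subset in $W_{j-1}$. If $j=1$, let $L_{\ell+1}=Z_{i+1}$. ∎

For $x\ne0$, define the *rank* $\operatorname{rk}(x)=\max\{\ell:x\in L_\ell\}$, with value $-1$ if there is no such $\ell$. The sets $L_\ell$ are closed and locally finite away from the origin. So the rank is finite, and $\operatorname{rk}(x)\le\operatorname{rk}(p)$ for all $x$ near $p\neq0$.

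### 3.4 Closed-Loop Stability Analysis

**Lemma 6.** Given a plan, there is a continuous $\pi$ with $\pi(0)=0$ such that the loop (1)–(2) has the following properties.

(a) From any sample in $\Omega\setminus\{0\}$, the input is held for one or two periods, and the next sample is nonzero. At a second check, $\beta$ is strictly negative.

(b) From a sample in $Z_i\setminus\{0\}$ with $i<I$, a sample in $H$ occurs within $N_1+1$ transmissions. Meanwhile the state moves by $O(\sigma)$ in the chart $\Psi_i$.

(c) Let $x\in H$ be a sample with $\operatorname{rk}(x)\ge iJ$, where $0\le i<I$. Then either $I=2$ and $x$ is within $O(\sigma)$ of $Z_2$, or the next sample in $H$ has larger rank. In the second case it occurs within $2N_1+1$ periods, and the state stays in $Y_i$ meanwhile.

**Proof.** *Local choices.* For each $p\in P$ we choose a path $\gamma_p:[0,1]\to\mathbb R^m$ of points free at $p$. It starts at $\gamma_p(0)=\tfrac32b(p)$, which is free by Lemma 1 and (7).

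If $\operatorname{rk}(p)=-1$, or if $I=2$ and $p\in Z_2$, take the constant path. Otherwise put $i(p)=\lfloor\operatorname{rk}(p)/J\rfloor$ and take the command $a$ of Lemma 5. By Lemma 3(a), some $a+s_0e_1$ with $0\le s_0\le c_0\sigma\lambda_{i(p)}$ is free. By Lemma 3(b), we can take $\gamma_p$ to end there and to have size $O(\sigma\lambda_{i(p)})$.

Choose a neighbourhood $U_p$ of $p$ such that, for all $x\in U_p$:

- every point of $\gamma_p$ is free at $x$;
- $\operatorname{rk}(x)\le\operatorname{rk}(p)$;
- if a command was selected, all its rounds from $x$ stay in $Y_{i(p)}$ and end in $L_{\operatorname{rk}(p)+1}$.

Let $d_q$ be smaller than a Lebesgue number of the cover $\{U_p\}_{p\in P_q}$ of $P_q$, and apply Lemma 4. Assign to each cell a *base point* $p$ in its pad such that the cell lies in $U_p$.

*The feedback.* On a cell of $P_q$ with base point $p$, put $\xi(x)=\min\{1,\operatorname{dist}(x,\Gamma_q)/\tau_q\}$ and

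$$\vartheta\pi(x)=\begin{cases}(1-2\xi)\,a_d(x)+2\xi\,\gamma_p(0),&\xi\le1/2,\\ \gamma_p(2\xi-1),&\xi\ge1/2.\end{cases} \tag{8}$$

Elsewhere on $\Omega''\setminus\{0\}$ put $\vartheta\pi=a_d$, and put $\pi(0)=0$.

The function $\xi$ vanishes on cell boundaries, so $\pi$ is continuous away from $0$. A base point has rank at least that of any point of its cell. Hence

$$\vartheta|\pi|=O(\sigma\lambda_i)\quad\text{on }Z_i,\qquad i<I. \tag{9}$$

This gives continuity at $0$ when $I=\infty$. When $I=2$, the paths near $0$ are constant, so $\vartheta|\pi(x)|=O(\sigma|x|)$ there. Extend $\pi$ continuously to $X$.

*The dynamics.* At a sample $x$ in a pad, the value $\vartheta\pi(x)$ is either free at $x$, or equal to $\theta b(x)$ with $\theta\in[3/4,2]$. In both cases the next sample lies in $E$, by Lemma 1 and (7). From $E$, Lemma 4 applies. Together with Lemma 1, this proves (a).

For (b), the first step obeys (9). Each later step is a default step, with $\vartheta|u|\le c_0\sigma\lambda_i$ as long as the state is in $Y_i$. By (P1), at most $N_1+1$ such steps move the state by $O(\sigma)$ in the chart. By the margin in (P2), the state does not leave $Y_i\subset\Omega$. Lemma 4 then gives the sample in $H$.

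For (c), let $p$ be the base point of the cell of $x$. Then $\operatorname{rk}(p)\ge\operatorname{rk}(x)$. If $I=2$ and $p\in Z_2$, the first alternative holds.

Otherwise $\vartheta\pi(x)=a+s_0e_1$ is applied for one period. Default steps follow until $H$ is reached, which takes at most $2N_1$ periods. By induction on the periods, each initial part of this motion is an $i(p)$-round with command $a$. Indeed, such a round stays in $Y_{i(p)}$, where the next default value has size at most $c_0\sigma\lambda_{i(p)}$. So the motion stays in $Y_{i(p)}\subset Y_i$ and ends at rank at least $\operatorname{rk}(p)+1$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $K\subset\mathcal C$ be compact, let $r>0$, and fix a continuous nonpolynomial activation, such as ReLU or tanh. Then there is $\sigma_*>0$ with the following property.

For all triggering parameters satisfying (3), there are a finite feedforward network $\pi_{\rm NN}$, with biases, and a time $T_*$ such that every trajectory of (1)–(2) from $K$ stays in $X$ and satisfies $|x(t)|<r$ for $t\ge T_*$.

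Moreover, there is $\delta>0$ such that this remains true when a measurable disturbance of norm at most $\delta$ is added to (1), and the test $\beta<0$ is shifted at each check by any amount in $[-\delta,\delta]$. If $f\equiv0$, every $\vartheta>0$ is allowed.

**Proof.** We may assume that $r$ is small and $\bar B_r\subset X$. Take $r'$ from Assumption 2. That assumption implies that $\mathcal C$ is open and contains $\bar B_{r'}$.

Put $Z_1=\bar B_{r'}$, $Z_2=\bar B_{r'/8}$ and $Y_1=B_r$. Let $Z_0\subset\mathcal C$ be a compact neighbourhood of $K\cup Z_1$. By compactness, finitely many inputs steer $Z_0$ into $\operatorname{int}Z_1$. Finitely many also steer $Z_1$ into $\operatorname{int}Z_2$ within $Y_1$. Both can be done with positive margins. Choose $Y_0\supset Y_1$ to contain all these trajectories. With identity charts and constant $\lambda_i$, this is a plan of length $2$.

Let $\pi$ be given by Lemma 6. Parts (b) and (c) imply the following.

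(†) From a sample $x\in(K\cup\bar B_{r'/2})\setminus B_{r'/4}$, a sample in $B_{r'/4}$ occurs within a fixed number of periods. Until then the state stays in $Y_0$, and it stays in $B_r$ if $|x|\le r'/2$.

We claim that (†) persists, for some $\delta>0$, for all feedbacks within $\delta$ of $\pi$ on $\Omega$ and all perturbations of size $\delta$. Otherwise take counterexamples with $\delta\to0$. Along a subsequence, the initial states converge and the decisions at successive checks become constant.

A transmission gives $\beta\le0$ in the limit, and its absence gives $\beta\ge0$. The limit is therefore a nominal trajectory with some resolution of ties, and it satisfies (†). The conditions in (†) are open and concern a bounded time interval. So the counterexamples eventually satisfy them too, a contradiction.

Now consider a sample $x\in B_{r'/4}$. At a check with no transmission we have $\beta\ge-\delta$, so the state is within $O(\sigma+\sqrt\delta)$ of $x$. By (9), it moves by $O(\sigma+\delta)$ before the next check. For small $\sigma_*$ and $\delta$, it therefore stays in $B_{r'/2}$ up to and including the next sample, if there is one.

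Together with (†), this shows that the state remains in $B_r$ after its first sample in $B_{r'/4}$.

Networks with one hidden layer and a continuous nonpolynomial activation are uniformly dense in the continuous functions on a compact set (Leshno, Lin, Pinkus and Schocken, 1993). Choose $\pi_{\rm NN}$ within $\delta$ of $\pi$ on $\Omega$.

Finally, let $f\equiv0$. Replacing $(\vartheta,\pi)$ by $(c\vartheta,\pi/c)$ only rescales time, so every checking period is allowed. ∎

**Remark 1.** The dynamic rule of Ma et al. (2025) transmits when $\alpha+g\beta<0$, where $\alpha^+=(1-\mu)\alpha+\beta$. Take $\alpha(0)=0$, $\mu\in(0,1)$ and $1-\mu-g^{-1}\ge0$. Then $\alpha\ge0$ by their Remark 1, and $\alpha\le\mu^{-1}\max_\Omega\rho^2$ while the state is in $\Omega$. The rule shifts the test by $\alpha/g$. So Theorem 1 holds for it when $g$ is sufficiently large.

**Theorem 2.** Let Assumptions 1 and 3 hold, and let $K\subset\mathcal C$ be compact. Then there is $\sigma_*>0$ with the following property.

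For all triggering parameters satisfying (3), there are a continuous $\pi$ with $\pi(0)=0$ and constants $C,\nu>0$ such that the loop (1)–(2) satisfies

$$x(t)\in X,\qquad |x(t)|\le C\,|x(0)|^{1/w}e^{-\nu t}\qquad(t\ge0) \tag{10}$$

for every $x(0)$ in $K$ or in a neighbourhood of the origin. In particular, the origin is asymptotically stable and its RoA contains $K$. For such $x(0)\ne0$, every inter-event time is $\vartheta$ or $2\vartheta$. If $f\equiv0$, every $\vartheta>0$ is allowed.

**Proof.** By Assumption 3 and compactness, finitely many inputs steer $\bar B_1$ into $D_{1/2}B_1$ for the limit system. Their trajectories stay in some ball $B_R$. By convergence of the fields, the same inputs work for the rescaled systems with $h\le h_1$, with uniform margins. Here $h_1\le1$ is small.

For $i\ge1$, put $h_i=2^{1-i}h_1$ and define, in the coordinates $z$,

$$Z_i=D_{h_i}\bar B_1,\qquad Y_i=D_{h_i}B_R,\qquad\Psi_i=D_{h_i}^{-1},\qquad\lambda_i=c\,h_i .$$

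All weights are at least $1$, so a fixed $c$ gives $\lambda_i\ge\sup_{Y_i}|x|$.

Concatenating the inputs shows that $Z_1\subset\mathcal C$, and hence that $\mathcal C$ is open. Choose $Z_0$ and $Y_0$ as in the proof of Theorem 1, with the identity chart and a large constant $\lambda_0$. This is an infinite plan. Let $\pi$ be given by Lemma 6.

Let $x(0)\ne0$ lie in $Z_{i+1}$, or let it lie in $K$ and put $i=0$. By Lemma 6(b), the state stays in $Z_i$ until a sample in $H$ occurs. That sample has rank at least $iJ$.

By Lemma 6(c), after $lJ$ further returns to $H$ the rank is at least $(i+l)J$. From then on the state stays in $Y_{i+l}$. Each return takes at most $(2N_1+1)\vartheta$. Hence $|x(t)|\le C'\lambda_ie^{-\nu t}$, with $C'$ and $\nu$ independent of $i$.

If $x(0)\in Z_1$, take the largest admissible $i$. Then $x(0)\notin Z_{i+2}$, so its coordinate vector has norm greater than $h_{i+2}^w$. This gives $\lambda_i=O(|x(0)|^{1/w})$. On $K\setminus Z_1$ the norm $|x(0)|$ is bounded below. This proves (10).

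The inter-event times come from Lemma 6(a). The case $f\equiv0$ follows by rescaling time. ∎

**Remark 2.** In Theorems 1 and 2 the trigger carries no information about the plant beyond the smallness of its parameters. Its weights $\Xi_1,\Xi_2$ are arbitrary. The discrete decisions that a hybrid controller would store in a logic variable are made by the rounding of event times. They are stored in the position of the plant at scale $\rho(x)$.

**Remark 3.** These are existence results. We give no bound on the network size, and the margin $\delta$ may be very small. With drift, the inputs are of order $\sigma/\vartheta$ and transmissions are frequent. Without drift, a large $\vartheta$ makes both the inputs and the transmission rate as small as desired, at the price of slower convergence.

## 4 Limits of Other Control Policies

Under *periodic sampling*, $t_k=k\vartheta$. Under *continuous monitoring*,

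$$t_{k+1}=\inf\{t>t_k:\beta(x(t),x(t_k))<0\}.$$

We use the following fixed point theorem.

**Lemma 7** (Horn, 1970). Let $S_0\subset S_1\subset S_2\subset\mathbb R^n$ be nonempty and convex, with $S_0,S_2$ compact and $S_1$ relatively open in $S_2$. Let $F:S_2\to\mathbb R^n$ be continuous. Suppose that, for some $M\ge1$, we have $F^j(S_1)\subset S_2$ for $1\le j<M$ and $F^j(S_1)\subset S_0$ for $M\le j<2M$. Then $F$ has a fixed point in $S_0$.

**Theorem 3.** Let Assumption 1 hold, with $f\equiv0$ and $m<n$. No continuous $\pi$ makes the origin asymptotically stable under periodic sampling, whatever the period. The same is true under continuous monitoring, for all sufficiently small $\sigma>0$.

The periodic case is the familiar discrete-time form of Brockett's obstruction. We include it because one proof covers both cases.

**Proof.** Suppose that such a $\pi$ exists. Let $F$ map each sample to the next, with $F(0)=0$. Under periodic sampling, $F$ is continuous near $0$.

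Under continuous monitoring, attractivity forces $\pi(x)\ne0$ for small $x\ne0$. Apply the computation (4) with the direction $\pi(x)/|\pi(x)|$ in place of $e_1$. It shows that the first zero of $\beta$ is simple, so $F$ is continuous for small $x\ne0$. It is continuous at $0$ because $|F(x)-x|=(1+o(1))\rho(x)$. The same relation shows that the samples tend to $0$ even if the event times accumulate.

In both cases, $0$ is an asymptotically stable fixed point of a continuous map. It therefore attracts a small closed ball uniformly. So the hypotheses of Lemma 7 hold, with positive margins, for arbitrarily small concentric balls.

Choose $d\ne0$ with $G(0)^\top d=0$. For small $\varepsilon>0$, the hypotheses also hold for $F-\varepsilon d$. Hence $F(x)-x=\varepsilon d$ for some small $x$.

On the other hand, $F(x)-x=\bar Ga$. Here $a$ is the integral of the held input, and $\bar G$ is the time average of $G$ along a trajectory near $0$. Thus $G(0)^\top\bar Ga=0$. The matrix $G(0)^\top\bar G$ is invertible, so $a=0$. This contradicts $\varepsilon d\ne0$. ∎

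**Theorem 4.** Consider the nonholonomic integrator

$$\dot y=u\in\mathbb R^2,\qquad\dot z=y_1u_2-y_2u_1 .$$

No finite ReLU network with a zero-order hold makes the origin asymptotically stable, under any non-Zeno rule that transmits at $t=0$.

**Proof.** Stability requires $\pi(0)=0$. A finite ReLU network is then positively homogeneous on some ball about $0$. Attractivity requires $\pi\ne0$ on a small sphere in that ball.

The equator $z=0$ bounds a hemisphere, so $\pi$ has winding number zero along it. Suppose that $\pi(y,0)$ is never a positive multiple of $y$ on the equator. Then the straight homotopy from $\pi(y,0)$ to $-y$ avoids zero, and the winding number is one. Hence $\pi(y_0,0)=cy_0$ for some $y_0\ne0$ and $c>0$.

By homogeneity, a trajectory starting at $(sy_0,0)$ with small $s>0$ stays on this ray. It moves outward with nondecreasing speed until it leaves the ball. This contradicts stability. ∎

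## 5 Illustrative Examples

The following examples are verified analytically.

**1) Unicycle among obstacles.** Consider

$$\dot x_1=u_1\cos x_3,\qquad\dot x_2=u_1\sin x_3,\qquad\dot x_3=u_2$$

on $X=V\times\mathbb R$, where $V\subset\mathbb R^2$ is open, connected and contains $0$. The two fields are independent and bracket generating. So $\mathcal C=X$, and Assumptions 2 and 3 hold, the latter with weights $(1,2,1)$.

Fix a compact $K\subset X$, a small threshold and any checking period. Theorem 2 gives a continuous static feedback that avoids the obstacles and achieves $|x(t)|\le C|x(0)|^{1/2}e^{-\nu t}$ from $K$. By Theorem 3, even local asymptotic stability is impossible if the trigger is removed or monitored continuously.

Finite networks also gain from the trigger. Let $K$ contain a loop that is not contractible in $X$, and let $B_r\subset X$. Theorem 1 provides a network that brings $K$ into $B_r$. Under periodic sampling, the state depends continuously on time and on the initial state. The same conclusion would then contract the loop in $X$, which is impossible.

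**2) Rigid spacecraft with two torques.** In Rodrigues parameters $p\in\mathbb R^3$, the model is

$$\dot p=\tfrac12\big(\omega+p\times\omega+(p^\top\omega)p\big),$$

$$\dot\omega_1=c_1\omega_2\omega_3+u_1,\qquad\dot\omega_2=c_2\omega_1\omega_3+u_2,\qquad\dot\omega_3=c_3\omega_1\omega_2,$$

with $c_3\ne0$. It violates Brockett's condition (Byrnes and Isidori, 1991).

Following Morin and Samson (1997), give weight $2$ to $p_3,\omega_3$ and weight $1$ to the other variables. The limit system is

$$\dot p_j=\tfrac12\omega_j,\quad\dot\omega_j=u_j\quad(j=1,2),\qquad\dot p_3=\tfrac12(\omega_3+p_1\omega_2-p_2\omega_1),\qquad\dot\omega_3=c_3\omega_1\omega_2 .$$

It can be steered to zero in three moves.

1. Bring $p_1,p_2,\omega_1,\omega_2$ to zero.
2. Move out and back along one of the diagonals $p_2=\pm p_1$ to set $\omega_3=0$.
3. Traverse an axis-parallel rectangle in the $(p_1,p_2)$-plane, stopping at each corner. This keeps $\omega_3=0$, and a suitable signed area sets $p_3=0$.

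So Assumption 3 holds. Theorem 2 gives local asymptotic stability with exponential convergence, by continuous static feedback, for all parameters satisfying (3).

## 6 Conclusion

We considered smooth control-affine plants with unconstrained inputs and $m\ge2$ independent input fields, under the standard periodic event trigger. The threshold was small, and so was the checking period relative to it when there is drift. Under local asymptotic controllability, finite networks practically stabilize every compact part of the controllable set. Under a homogeneous approximation hypothesis, continuous feedback gives asymptotic stability with exponential convergence. For underactuated bracket-generating driftless plants, periodic checking thus achieves what neither periodic sampling nor continuous monitoring can.

Single-input plants, including the pendulum of Ma et al. (2025), are not covered. Input bounds in the presence of drift, large thresholds, and the required network size also remain open.

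## References

Ancona, F., & Bressan, A. (1999). Patchy vector fields and asymptotic stabilization. *ESAIM: COCV*, 4, 445–471.

Bellaïche, A. (1996). The tangent space in sub-Riemannian geometry. In *Sub-Riemannian Geometry*, Birkhäuser, 1–78.

Brockett, R. W. (1983). Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, Birkhäuser, 181–191.

Byrnes, C. I., & Isidori, A. (1991). On the attitude stabilization of rigid spacecraft. *Automatica*, 27, 87–95.

Clarke, F. H., Ledyaev, Y. S., Sontag, E. D., & Subbotin, A. I. (1997). Asymptotic controllability implies feedback stabilization. *IEEE Trans. Automat. Control*, 42, 1394–1407.

Coron, J.-M. (1992). Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems*, 5, 295–312.

de Souza, C., Tarbouriech, S., & Girard, A. (2023). Event-triggered neural network control for LTI systems. *IEEE Control Systems Letters*, 7, 1381–1386.

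Goh, B. S. (1966). Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control*, 4, 716–731.

Grüne, L. (2000). Homogeneous state feedback stabilization of homogeneous systems. *SIAM J. Control Optim.*, 38, 1288–1308.

Heemels, W. P. M. H., Donkers, M. C. F., & Teel, A. R. (2013). Periodic event-triggered control for linear systems. *IEEE Trans. Automat. Control*, 58, 847–861.

Hespanha, J. P., & Morse, A. S. (1999). Stabilization of nonholonomic integrators via logic-based switching. *Automatica*, 35, 385–393.

Horn, W. A. (1970). Some fixed point theorems for compact maps and flows in Banach spaces. *Trans. Amer. Math. Soc.*, 149, 391–404.

Karafyllis, I., & Kravaris, C. (2007). Robust global stabilizability by means of sampled-data control with positive sampling rate. arXiv:0711.3072.

Karafyllis, I., & Krstic, M. (2010). Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold. arXiv:1012.2316.

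Krieger, W. (1982). On the subsystems of topological Markov chains. *Ergodic Theory Dynam. Systems*, 2, 195–202.

Leshno, M., Lin, V. Y., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 861–867.

Lindenstrauss, E. (1995). Lowering topological entropy. *J. Anal. Math.*, 67, 231–267.

Ma, R., Hu, Z., Yang, R., & Wu, L. (2025). Aperiodic-sampled neural network controllers with closed-loop stability verifications (extended version). arXiv:2506.18386.

M'Closkey, R. T., & Murray, R. M. (1997). Exponential stabilization of driftless nonlinear control systems using homogeneous feedback. *IEEE Trans. Automat. Control*, 42, 614–628.

Morin, P., & Samson, C. (1997). Time-varying exponential stabilization of a rigid spacecraft with two control torques. *IEEE Trans. Automat. Control*, 42, 528–534.

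Proskurnikov, A. V., & Mazo, M. (2018). Lyapunov event-triggered stabilization with a known convergence rate. arXiv:1803.08980.

Sontag, E. D. (1999). Stability and stabilization: discontinuities and the effect of disturbances. arXiv:math/9902026.

Tabuada, P. (2007). Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Automat. Control*, 52, 1680–1685.

Yang, L., Zhang, J., Zhu, Q., & Lin, W. (2025). Neural event-triggered control with optimal scheduling. *Proc. ICML*.

Yin, H., Seiler, P., & Arcak, M. (2022). Stability analysis using quadratic constraints for systems with neural network controllers. *IEEE Trans. Automat. Control*, 67, 1980–1987.

Zuyev, A. (2015). Exponential stabilization of nonholonomic systems by means of oscillating controls. arXiv:1503.04413.
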